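# Admissibility of Gaussian covariance shrinkage with unknown mean

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $S$ be the sample covariance matrix of $n\ge2$ Gaussian observations in dimension $p$, with unknown mean. Under squared Frobenius loss, we prove that a linear shrinkage estimator $aS+B$ with fixed coefficients is admissible if and only if $B$ is positive definite and $0\le a\le (n-1)/(n+p+1)$. It follows that the Ledoit-Wolf oracle rule, which is always admissible when the mean is known, remains admissible exactly when the eigenvalues it is tuned for have coefficient of variation at most one. We also prove that no translation-invariant, scale-equivariant estimator is admissible, linear or not, provided that $n>p$ or that the estimator is also rotation-equivariant. All results hold in finite samples.

## 1. Introduction and related work

When the dimension $p$ is comparable to the sample size $n$, the sample covariance matrix is usually shrunk before it is used. Ledoit and Wolf [1] shrink it linearly towards a multiple of the identity, and many variants followed [2, 3]. Oriol and Miot [4] extended the theory of [1] to an unknown mean. They consider translation-invariant estimators, and prove that four of them are asymptotically optimal among linear combinations of $S$ and $I$.

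For Gaussian data, a translation-invariant estimator is just an estimator for the known-mean problem with $n-1$ observations. This determines its risk. It does not say whether the estimator can be improved, since a competitor may use the sample mean.

In dimension one, Stein [5] showed that the sample mean does improve the best equivariant estimator of the variance; see also [6, 7]. Multivariate versions improve particular covariance estimators, mostly under entropy loss [8–10]. Admissible linear estimators have been studied for one-parameter exponential families [11], for a normal mean vector [12], and for quadratic functions of univariate normal parameters [13]. We claim no novelty for $p=1$. Brown [14] gives general heuristics for nuisance parameters, and [15] treats the mirror problem of a mean with unknown scale. With a known mean, linear shrinkage is a posterior mean for an inverse Wishart prior [16]. With an unknown mean it is only a generalized Bayes rule, and we know of no classification of the admissible ones for $p\ge2$.

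We ask which shrinkage estimators cannot be improved by any estimator at all. For Gaussian data and squared Frobenius loss, we obtain the following answers.

- With fixed coefficients, $aS+B$ is admissible if and only if $B\succ0$ and
$$0\le a\le\frac{n-1}{n+p+1}.$$
In all other cases we construct a better estimator (Theorems 2 and 3).
- The oracle rule of [1, 4] tuned for a matrix $\Sigma_0$ is admissible if and only if $p\operatorname{tr}\Sigma_0^2\le2(\operatorname{tr}\Sigma_0)^2$, whatever $n\ge 2$ (Corollary 1).
- Every translation-invariant, scale-equivariant estimator is inadmissible, if $n>p$ or if it is also rotation-equivariant (Theorem 4). This extends Stein's theorem from one estimator to an infinite-dimensional class, which contains data-driven linear and nonlinear shrinkage.

The admissibility proof uses Blyth's method [17], an inequality of Eaton [18], and priors on the mean of the kind introduced in [19, 20]. The domination proof superposes one-dimensional corrections along plane waves in the sample mean. The dimension enters through the positivity of a Riesz kernel. Theorem 4 combines Stein's necessary condition [21] with a rescaling argument.

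## 2. Notation, definitions and hypotheses

**Notation 1.** For matrices of equal size, $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$ and $\|A\|^2=\langle A,A\rangle$. The factor $1/p$ used in [1, 4] has no effect on admissibility and is dropped. The operator norm is $\|\cdot\|_{\rm op}$.

We work in canonical form, which allows several unknown mean vectors.

**Assumption 1.** Let $N,k,p\ge1$. We observe $Z\in\mathbb R^{p\times N}$ and $Y\in\mathbb R^{p\times k}$. All their columns are independent and Gaussian with covariance $\Sigma\succ0$, with $\mathbb E[Z]=0$ and $\mathbb E[Y]=M$. The parameter $\theta=(M,\Sigma)$ is unknown and otherwise unrestricted.

**Notation 2.** We put $W=ZZ^\top$ and $S=W/N$. The number of unknown mean parameters is $d=kp$. The density of $Z$ is $\varphi_\Sigma$.

**Remark 1.** An orthogonal change of basis in $\mathbb R^n$ brings $n$ iid Gaussian observations to this form, with $N=n-1$, $k=1$ and $Y=\sqrt n\,\bar X$. A multivariate regression with a design of rank $k$ gives $N=n-k$.

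**Definition 1** (*Admissibility*). An estimator $\hat\Sigma$ is a measurable function of $(Y,Z)$ with symmetric $p\times p$ values. Its risk is $\mathcal R(\theta,\hat\Sigma)=\mathbb E_\theta\|\hat\Sigma-\Sigma\|^2$. It is admissible if no estimator has a risk that is nowhere larger and somewhere smaller.

Projection onto the positive semidefinite cone never increases the loss. Nothing therefore changes if competitors must be positive semidefinite.

**Definition 2** (*Invariance*). An estimator is translation-invariant if it depends on $Z$ only. It is then scale-equivariant if $\hat\Sigma(cz)=c^2\hat\Sigma(z)$ for all $c>0$. It is rotation-equivariant if $\hat\Sigma(Oz)=O\hat\Sigma(z)O^\top$ for all orthogonal $O$.

**Definition 3** (*Linear shrinkage*). For $b>0$ and $T\succ0$, let
$$S_{b,T}=\frac{W+T}{N+b}.$$
Its shrinkage intensity is $b/(N+b)$.

**Definition 4** (*Excess Bayes risk*). Let $G$ be a finite measure on $\theta$ with $\int\mathcal R(\theta,\hat\Sigma)\,dG<\infty$, and let $p_\theta$ be the density of $(Y,Z)$. Put $f_G=\int p_\theta\,dG$ and $F_G=\int\Sigma p_\theta\,dG$. The excess of $\hat\Sigma$ over the Bayes rule $F_G/f_G$ is
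$$\Delta(G)=\int\mathcal R(\theta,\hat\Sigma)\,dG-\inf_{\tilde\Sigma}\int\mathcal R(\theta,\tilde\Sigma)\,dG=\iint\frac{\|F_G-\hat\Sigma f_G\|^2}{f_G}\,dy\,dz.\tag{1}$$

## 3. Theoretical results

Assumption 1 is in force throughout, and the proofs are collected in the Appendix. We begin with a condition under which the sample mean can be ignored.

**Theorem 1.** *Let $\Pi$ be a probability on positive definite matrices such that $\Pi(\|\Sigma\|_{\rm op}>x)=O(x^{-2-d/2})$ as $x\to\infty$. Then the posterior mean $\mathbb E_\Pi[\Sigma\mid Z]$ is admissible. In particular, $S_{b,T}$ is admissible when $b\ge d+2$.*

The threshold has a simple origin. A prior on $M$ spread over a ball of radius $R$ can make $Y$ uninformative about all covariances smaller than $R^2$. The larger covariances must be cut off. This costs their loss-weighted prior mass, of order $R^{2-b}$, times the volume $R^d$.

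We now show that the threshold is exact. Lemmas 1 to 5 are stated under the following assumption.

**Assumption 2.** We have $2\le b<d+2$, and $q$ is fixed with $b-2<q<\min(d,b-1)$.

For a unit vector $v$, the variable $w=v^\top Wv$ has law $\sigma\chi^2_N$ with $\sigma=v^\top\Sigma v$, and $v^\top S_{b,I}v=(1+w)/(N+b)$. The first lemma gives a correction in the direction $vv^\top$ with a prescribed first-order effect on the risk. Let $f_0$ be the probability density on $(0,\infty)$ proportional to $w^{N/2-1}(1+w)^{-(N+b)/2-1}$, and let $F_0$ be its distribution function.

**Lemma 1.** *For $\psi$ continuous on $[0,\infty)$ with polynomial growth, define*
$$\mathcal K\psi(w)=\frac{N+b}{1+w}\,\psi(w)+\frac{(N+b)^2}{2(1+w)^2f_0(w)}\int_0^w\psi f_0.\tag{2}$$
*If $w\sim\sigma\chi_N^2$ with $\sigma>0$, then*
$$\mathbb E\Big[\Big(\frac{1+w}{N+b}-\sigma\Big)\mathcal K\psi(w)\Big]=\mathbb E[\psi(w)].$$

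The choice $\psi=1$ gives a constant gain, but $\mathcal K1$ grows like $w^{b/2}$, so we truncate it. Fix a smooth $\kappa:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

**Lemma 2.** *For $r\ge1$, let $\psi_r(w)=f_0(w)^{-1}\frac{d}{dw}[F_0(w)\kappa(w/r)]$ and $\gamma_r=\mathcal K\psi_r$. Then, uniformly in $r$ and for each $j\ge0$,*
$$|1-\psi_r(w)|\le Cr^{b/2+1}\mathbf 1_{w\ge r},\qquad|\gamma_r^{(j)}(w)|\le C_j(1+w)^{b/2-j}\mathbf 1_{w\le2r}.$$

Truncation creates an error when $\sigma$ is large. Multiplying by a plane wave in $Y$ with direction $v$ nearly removes this error, because the wave then has almost zero expectation. Plane waves change sign, so we need a positive superposition of them. This is the step that requires $q<d$.

Let $\mathbb D=\{1,2,4,\dots\}$. For $\xi\in\mathbb R^{p\times k}$ with columns $\xi_l$, put $v_l=\xi_l/\|\xi_l\|$, and let $D_l=\{\xi:\|\xi\|\le2,\ \|\xi_l\|\ge1/(4\sqrt k)\}$.

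**Lemma 3.** *There are smooth, real, even functions $A_{R,l}$ supported in $D_l$, for $R\in\mathbb D$ and $1\le l\le k$, with derivatives of each order bounded uniformly in $R$, such that*
$$\rho(y):=\sum_{R,l}R^{-q}\int e^{i\langle\xi,y\rangle/R}A_{R,l}(\xi)\,d\xi\ \ge\ c\,(1+\|y\|^2)^{-q/2}.$$

**Definition 5** (*Corrections*). Put $t=1+\operatorname{tr}W$ and
$$\Omega(y,x)=\frac{x^{(b+2+q)/2}}{(x+\|y\|^2)^q},\qquad\psi^y(w)=\Omega(y,1+w)-\int_0^\infty\Omega(y,1+x)f_0(x)\,dx.$$
For $K\ge1$, define the real symmetric matrices
$$g_1=\sum_{R,l}R^{-q}\int e^{i\langle\xi,Y\rangle/R}\,\gamma_{KR^2}(v_l^\top Wv_l)\,v_lv_l^\top A_{R,l}(\xi)\,d\xi,\qquad g_2=\operatorname{diag}\big(\mathcal K\psi^Y(W_{ii})\big)_{i\le p}.$$

The first correction produces the gain. The second pays for the truncation error that remains.

**Lemma 4.** *We have $\|g_1\|\le C_K\,t^{b/2}(t+\|Y\|^2)^{-q/2}$. There are numbers $\varepsilon_K\to0$ as $K\to\infty$ such that, for all $\theta$,*
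$$\mathbb E\langle S_{b,I}-\Sigma,g_1\rangle\ge\mathbb E[\rho(Y)]-\varepsilon_K\mathbb E[\Omega(Y,t)].$$

**Lemma 5.** *We have $\|g_2\|\le C\,t^{b/2}(t+\|Y\|^2)^{-q/2}$. There are $c_1,C_1>0$ such that, for all $\theta$,*
$$\mathbb E\langle S_{b,I}-\Sigma,g_2\rangle\ge c_1\mathbb E[\Omega(Y,t)]-C_1\mathbb E[\rho(Y)].$$

**Theorem 2** (*A dominating estimator*). *Under Assumption 2, fix $K$ with $\varepsilon_K\le c_1/(2C_1)$, and let $g(Y,W)=g_1+g_2/C_1$. For every $T\succ0$ and every small enough $\varepsilon>0$, the estimator*
$$S_{b,T}-\varepsilon\,T^{-1/2}\,g\big(T^{-1/2}Y,\ T^{-1/2}WT^{-1/2}\big)\,T^{-1/2}$$
*has a strictly smaller risk than $S_{b,T}$ at every $\theta$.*

Together with some one-dimensional comparisons, this classifies all linear shrinkage estimators.

**Theorem 3** (*Classification*). *Let $a\in\mathbb R$ and a symmetric matrix $B$ be fixed. Then $aS+B$ is admissible if and only if*
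$$B\succ0\qquad\text{and}\qquad0\le a\le\frac{N}{N+kp+2}.$$

**Remark 2.** Take $k=1$ and fix $b\ge3$. Then $S_{b,I}$ is admissible in dimensions $p\le b-2$ and inadmissible in all higher dimensions. This is a Stein phenomenon whose critical dimension can be arbitrarily large. It also shows that the exponent $2+d/2$ in Theorem 1 cannot be lowered.

In practice the coefficients are estimated from the data, in a way that does not depend on the unit of measurement. To treat such estimators we use the following form of Stein's condition [21].

**Lemma 6.** *Let $\hat\Sigma$ be admissible with finite risk. For all $\theta_0$ and $\varepsilon>0$, there is a finitely supported $G$ with $G(\{\theta_0\})=1$ and $\Delta(G)<\varepsilon$.*

**Theorem 4** (*Equivariant estimators*). *Let $\hat\Sigma$ be translation-invariant and scale-equivariant. Suppose that $N\ge p$, or that $\hat\Sigma$ is rotation-equivariant. Then $\hat\Sigma$ is inadmissible.*

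No smoothness or particular form is assumed. The class contains the four estimators of [4], and those of [2, 3] applied to centered data. Some of these are inadmissible for simpler reasons, such as not being functions of the sufficient statistic. Theorem 4 shows that no modification within the class can make them admissible.

## 4. Oracle estimators

Consider $n\ge2$ iid Gaussian observations. Fix $\Sigma_0\succ0$, and let $\mu$ and $\alpha^2$ be the mean and the variance of its eigenvalues. By Corollary 1 and Lemma 12 of [4], the fixed linear combination of $I$ and $S$ with smallest risk at $\Sigma_0$ is
$$\Sigma^*=\frac{\beta^2\mu I+\alpha^2S}{\alpha^2+\beta^2},\qquad\beta^2=\frac{(p+1)\mu^2+\alpha^2}{n-1}.$$
We keep these coefficients fixed and evaluate the rule over all $\theta$.

**Corollary 1.** *With unknown mean, $\Sigma^*$ is admissible if and only if $\alpha^2\le\mu^2$. With known mean, the corresponding rule, with $n$ in place of $n-1$, is admissible for every $\Sigma_0$.*

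When $p/n\to c$, the smallest admissible intensity $(p+2)/(n+p+1)$ tends to $c/(1+c)$. The unknown mean thus excludes a range of intensities that does not vanish under Kolmogorov asymptotics.

## 5. Conclusion

For Gaussian data, replacing $n$ by $n-1$ carries the risk of a shrinkage estimator over to the unknown-mean problem, but it does not carry over its admissibility. Under Frobenius loss, each unknown mean parameter raises the required value of $b$ by exactly one. No estimator that respects translations, changes of scale and rotations is admissible.

We do not claim that the improvements are numerically large, and the proof of Theorem 4 does not exhibit a better estimator. Whether that theorem holds for $N<p$ without rotation equivariance is left open.

## Appendix

In A.2 to A.7, the positive constants $c,C$ may depend on $N,p,k,b,q$ and on the order of a derivative. They never depend on $\theta$, $R$, $r$ or the data, and they depend on $K$ only when written $C_K$.

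### A.1. Proof of Theorem 1

Write $\hat\Sigma=\mathbb E_\Pi[\Sigma\mid Z]$. It has finite $\Pi$-integrated risk. The hypothesis gives
$$\mathbb E_\Pi\big[\|\Sigma\|^2\mathbf 1_{\|\Sigma\|_{\rm op}\ge x}\big]\le Cx^{-d/2},\qquad x\ge1.\tag{3}$$
For an integer $J$, let $c_j=(2(J-j)+1)/J^2$ for $1\le j\le J$. Then $u_j:=\sum_{i\ge j}c_i=(J-j+1)^2/J^2$, so $u_1=1$ and $c_j^2/u_j\le4/J^2$.

Let $G_J$ be the finite measure whose density with respect to $dM\,\Pi(d\Sigma)$ is
$$\sum_{j\le J:\ 2^j>\|\Sigma\|_{\rm op}}c_j\det(I-2^{-j}\Sigma)^{-k/2}\exp\Big(-\tfrac12\operatorname{tr}M^\top(2^jI-\Sigma)^{-1}M\Big).$$
The factor multiplying $c_j$ tends to $1$ as $j\to\infty$, and $\max_jc_j\to0$. Hence this density tends to $1$ pointwise as $J\to\infty$.

In the $j$-th term, integrating out $M$ makes the columns of $Y$ centered Gaussian with covariance $2^jI$. Let $j(\Sigma)$ be the least $j\ge1$ with $2^j>\|\Sigma\|_{\rm op}$. The joint measure of $(Y,Z,\Sigma)$ is then $h_{j(\Sigma)}(y)\varphi_\Sigma(z)\,dy\,dz\,\Pi(d\Sigma)$, where
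$$h_j=\sum_{i=j}^Jc_ie_i,\qquad e_i(y)=\exp(-\|y\|^2/2^{i+1}).$$
For $j\le J$ we have $h_j\ge u_je_j$, so $(\sqrt{h_j}-\sqrt{h_{j+1}})^2\le c_j^2e_j^2/h_j\le4e_j/J^2$. For $j>J$ we have $h_j=0$. The triangle inequality gives, for $j'\le j$,
$$\int\big(\sqrt{h_j}-\sqrt{h_{j'}}\big)^2dy\le CJ^{-2}\,2^{\min(j,J)d/2}.\tag{4}$$

Let $\Sigma,\Sigma'$ be independent draws from the $\Pi$-posterior given $Z=z$, with expectation $\mathbb E_z$. Put $h=h_{j(\Sigma)}(y)$ and $h'=h_{j(\Sigma')}(y)$. By Cauchy–Schwarz,
$$\big\|\mathbb E_z[(\Sigma-\hat\Sigma)h]\big\|^2=\tfrac14\big\|\mathbb E_z[(\Sigma-\Sigma')(h-h')]\big\|^2\le\mathbb E_z[h]\ \mathbb E_z\big[\|\Sigma-\Sigma'\|^2(\sqrt h-\sqrt{h'})^2\big].$$
Insert this in (1) and use (4). Bound the result in terms of whichever of $\Sigma,\Sigma'$ has the larger operator norm. Both have marginal law $\Pi$, so (3) gives
$$\Delta(G_J)\le\frac C{J^2}\sum_{j=1}^J2^{jd/2}\,\mathbb E_\Pi\big[\|\Sigma\|^2\mathbf 1_{j(\Sigma)\ge j}\big]\le\frac CJ.$$

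Suppose the risk of $\tilde\Sigma$ is nowhere larger than that of $\hat\Sigma$. Comparing $\hat\Sigma$ with $(\hat\Sigma+\tilde\Sigma)/2$ yields $\int\mathbb E_\theta\|\hat\Sigma-\tilde\Sigma\|^2dG_J\le4\Delta(G_J)$. By Fatou's lemma, $\mathbb E_\theta\|\hat\Sigma-\tilde\Sigma\|^2=0$ for some $\theta$. All the laws are equivalent, so $\tilde\Sigma=\hat\Sigma$ almost everywhere. Thus $\hat\Sigma$ is admissible.

Finally, take for $\Pi$ the inverse Wishart law with scale $T$ and $b+p+1$ degrees of freedom. Its posterior mean is $S_{b,T}$, and $\Sigma_{ii}\sim T_{ii}/\chi^2_{b+2}$. Its tail is therefore $O(x^{-(b+2)/2})$, which meets the hypothesis when $b\ge d+2$. ∎

### A.2. Proof of Lemma 1

Let $\Gamma(w)=\frac{N+b}{2(1+w)f_0(w)}\int_0^w\psi f_0$. Then $\frac{1+w}{N+b}\mathcal K\psi=\psi+\Gamma$.

The function $H=w^{N/2-1}\Gamma$ is a constant multiple of $(1+w)^{(N+b)/2}\int_0^w\psi f_0$. It vanishes at $0$, grows polynomially, and satisfies $H'=\frac12w^{N/2-1}\mathcal K\psi$. Integration by parts gives $\int He^{-w/(2\sigma)}dw=2\sigma\int H'e^{-w/(2\sigma)}dw$. This reads $\mathbb E[\Gamma]=\sigma\mathbb E[\mathcal K\psi]$, and the identity follows. ∎

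### A.3. Proof of Lemma 2

We have
$$\psi_r(w)=\kappa(w/r)+\frac{F_0(w)\,(w/r)\kappa'(w/r)}{wf_0(w)},\qquad\int_0^w\psi_rf_0=F_0(w)\kappa(w/r).$$
On $[1,\infty)$, $f_0(w)\asymp w^{-b/2-2}$. This gives the first bound. The formulas also show that $\gamma_r=0$ on $[2r,\infty)$.

On $[1,\infty)$, the $j$-th derivatives of $F_0(w)$, $\kappa(w/r)$ and $(w/r)\kappa'(w/r)$ are $O(w^{-j})$ uniformly in $r$. That of $1/f_0$ is $O(w^{b/2+2-j})$. The second bound follows there from (2) and Leibniz's rule.

On $[0,1]$, $\gamma_r=\mathcal K1$ does not depend on $r$. It is smooth up to $0$, because $F_0(w)/f_0(w)=w\int_0^1f_0(xw)/f_0(w)\,dx$ is. ∎

### A.4. Proof of Lemma 3

Let $\eta_0\ne0$ be smooth, real, even and supported in $\{\|\xi\|\le1/2\}$, and let $\eta=\eta_0*\eta_0$. Its inverse Fourier transform $\check\eta$ is nonnegative and not zero. Since $0<q<d$, the formula for Riesz potentials [22, Ch. V, §1] gives, with $c_{q,d}>0$,
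$$\int e^{i\langle\xi,y\rangle}\|\xi\|^{q-d}\eta(\xi)\,d\xi=c_{q,d}\int\|y-x\|^{-q}\check\eta(x)\,dx\ge c(1+\|y\|^2)^{-q/2}.$$

Let $\zeta(\xi)=\kappa(\|\xi\|)-\kappa(2\|\xi\|)$. Then $\sum_{R\in\mathbb D}\zeta(R\xi)=1$ for $0<\|\xi\|\le1$. On the support of $\zeta$, some column of $\xi$ has norm at least $1/(2\sqrt k)$. A partition of unity therefore splits $\zeta$ into smooth even functions $\zeta_l$ supported in $D_l$. Put
$$A_{R,l}(\xi)=\|\xi\|^{q-d}\eta(\xi/R)\zeta_l(\xi).$$
After the substitution $\xi\mapsto R\xi$ in each term, $\rho(y)$ equals the integral above. ∎

### A.5. Proof of Lemma 4

*A.5.1. Preliminary inequalities*

Let $A$ be smooth and supported in $\{\|\xi\|\le2\}$. Suppose $|A|\le H$ and that its derivatives of order $\nu$ are bounded by $H\Lambda^\nu$. Integrating by parts $\nu$ times in the direction of $y$ gives
$$\Big|\int e^{i\langle\xi,y\rangle/R}A(\xi)\,d\xi\Big|\le CH\min(1,R\Lambda/\|y\|)^\nu.\tag{5}$$

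Next let $P\succeq0$ and $\lambda=\|P\|_{\rm op}$. Let $s(\xi)$ be either $v_l^\top Pv_l$ or $\operatorname{tr}\xi^\top P\xi$. On $D_l$, Cauchy–Schwarz gives $\|\nabla s\|\le C\sqrt{\lambda s}$, and higher derivatives of $s$ are $O(\lambda)$. Hence, for smooth $h$, each derivative of $h(s(\xi))$ of order at most $\nu$ is bounded by
$$C\max_{0\le j\le m\le\min(2j,\nu)}|h^{(j)}(s)|\,s^{j-m/2}\lambda^{m/2}.\tag{6}$$
Indeed, a term of the chain rule is $h^{(j)}(s)$ times $j$ derivatives of $s$. If $i$ of these have order one, the total order is at least $m=2j-i$, and their product is $O(s^{i/2}\lambda^{j-i/2})$.

*A.5.2. Size of $g_1$*

Let $r=KR^2$ and $\nu=\lfloor b\rfloor$, so that $q<\nu\le b$. Apply (6) with $P=W$, $s=v_l^\top Wv_l$ and $h=\gamma_r$. Where the derivatives of $\gamma_r$ do not vanish, $1+s\le3\min(t,r)$. Since $m\le b$, Lemma 2 bounds each term of (6) by
$$C(1+s)^{(b-m)/2}t^{m/2}\le C\min(t,r)^{b/2}\max(1,t/r)^{m/2}.$$
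With $u=\sqrt t$, inequality (5) gives
$$\|g_1\|\le C_K\sum_{R\in\mathbb D}R^{-q}\min(u,R)^b\min\Big(1,\frac{\max(u,R)}{\|Y\|}\Big)^\nu.$$
The terms with $R\le u$ sum to at most $Cu^{b-q}\min(1,u/\|Y\|)^q$. Since $0<q<\nu$, the others sum to at most $Cu^b\max(u,\|Y\|)^{-q}$. This is the stated bound.

*A.5.3. First-order effect of $g_1$*

Fubini's theorem applies, because $|\gamma_r(v_l^\top Wv_l)|\le Ct^{b/2}$ and $\sum_RR^{-q}<\infty$. By Lemma 1 and the independence of $Y$ and $W$,
$$\mathbb E\langle S_{b,I}-\Sigma,g_1\rangle=\mathbb E[\rho(Y)]-\mathcal E,\qquad\mathcal E=\sum_{R,l}R^{-q}\int e^{i\langle\xi,M\rangle/R}e^{-x/2}h(s)A_{R,l}(\xi)\,d\xi.$$
Here $P=\Sigma/R^2$, $x=\operatorname{tr}\xi^\top P\xi$, $s=v_l^\top Pv_l$, and $h(s)=\mathbb E[1-\psi_r(w)]$ for $w\sim R^2s\chi_N^2$. On $D_l$ we have $x\ge s/(16k)$ and $0<s\le\lambda=\|P\|_{\rm op}$.

Applying $s^j\partial_s^j$ to the density of $w$ multiplies it by a fixed polynomial in $w/(R^2s)$. Lemma 2 and the chi-square tail then give
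$$|s^jh^{(j)}(s)|\le C(KR^2)^{b/2+1}e^{-K/(4s)}.$$
By (6), the derivatives of $h(s(\xi))$ of order $j$ are bounded by
$$C(KR^2)^{b/2+1}(1+\lambda)^{j/2}(1+s^{-j/2})e^{-K/(4s)},$$
and those of $e^{-x/2}$ by $C(1+\lambda)^{j/2}e^{-x/4}$. Split $e^{-K/(4s)}$ into three equal factors, and use
$$(1+s^{-j/2})e^{-K/(12s)}\le C,\qquad e^{-K/(12s)}\le e^{-1/(12\lambda)},\qquad e^{-K/(12s)-x/4}\le e^{-c\sqrt K}.$$
With $\epsilon_K=K^{b/2+1}e^{-c\sqrt K}$, the derivatives of order $j$ of $e^{-x/2}h(s)A_{R,l}$ are thus at most
$$C\epsilon_KR^{b+2}(1+\lambda)^{j/2}e^{-1/(12\lambda)}.$$

Now put $U^2=1+\|\Sigma\|_{\rm op}$. Then $\lambda\le U^2/R^2$ and $R\sqrt{1+\lambda}\le U(1+R/U)$. Apply (5) with an integer $\nu\ge2q$:
$$|\mathcal E|\le C\epsilon_K\min\Big(1,\frac U{\|M\|}\Big)^{2q}\sum_{R\in\mathbb D}R^{b+2-q}\Big(1+\frac RU\Big)^\nu e^{-R^2/(12U^2)}.$$
The sum is $O(U^{b+2-q})$, so $|\mathcal E|\le C\epsilon_K\Omega(M,U^2)$.

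The events $\{\operatorname{tr}W\ge\|\Sigma\|_{\rm op}\}$ and $\{\|Y-M\|^2\le2d\|\Sigma\|_{\rm op}\}$ are independent. Their probabilities are at least $\mathbb P(\chi^2_N\ge1)$ and $1/2$. Since $\Omega$ increases in its second argument, $\Omega(Y,t)\ge\Omega(Y,U^2)\ge c\,\Omega(M,U^2)$ on their intersection. Hence $|\mathcal E|\le C\epsilon_K\mathbb E[\Omega(Y,t)]$, and we take $\varepsilon_K=C\epsilon_K$. ∎

### A.6. Proof of Lemma 5

Put $L^2=1+\|y\|^2$ and $\bar\Omega(y)=\int_0^\infty\Omega(y,1+x)f_0(x)\,dx$. For $w\ge1$,
$$\int_w^\infty\Omega(y,1+x)f_0(x)\,dx\le C\int_w^\infty\frac{x^{q/2-1}}{(x+L^2)^q}\,dx\le C(w+L^2)^{-q/2}.$$
On $[0,1]$ we have $\Omega(y,1+x)\le CL^{-2q}$. Therefore $\bar\Omega(y)\le CL^{-q}\le C\rho(y)$, by Lemma 3.

Let $w\ge1$. We use $\int_0^w\psi^yf_0=-\int_w^\infty\psi^yf_0$, the inequality $L^{-q}\le Cw^{q/2}(w+L^2)^{-q/2}$, and $q<b$. These give
$$\Big|\int_0^w\psi^yf_0\Big|\le C(w+L^2)^{-q/2},\qquad\frac{|\psi^y(w)|}w\le Cw^{b/2}(w+L^2)^{-q/2}.$$
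For $w\le1$, (2) gives $|\mathcal K\psi^y(w)|\le C\sup_{[0,1]}|\psi^y|\le CL^{-q}$. In both ranges, (2) yields
$$|\mathcal K\psi^y(w)|\le C(1+w)^{b/2}(1+w+\|y\|^2)^{-q/2}.$$
The right side increases with $w$, and $1+W_{ii}\le t$. This proves the bound on $g_2$.

Lemma 1, applied conditionally on $Y$, gives
$$\mathbb E\langle S_{b,I}-\Sigma,g_2\rangle=\sum_{i=1}^p\mathbb E[\Omega(Y,1+W_{ii})]-p\,\mathbb E[\bar\Omega(Y)].$$
For some $i$ we have $1+W_{ii}\ge t/p$, and $\Omega(y,t/p)\ge c\,\Omega(y,t)$. The second claim follows. ∎

### A.7. Proof of Theorem 2

Lemmas 4 and 5 give
$$\mathbb E\langle S_{b,I}-\Sigma,g\rangle\ge\frac{c_1}{2C_1}\mathbb E[\Omega(Y,t)].$$
Since $t\ge1$ and $q>b-2$, they also give
$$\|g\|^2\le C_K\,t^b(t+\|Y\|^2)^{-q}\le C_K\,\Omega(Y,t).$$
Therefore
$$\mathcal R(\theta,S_{b,I}-\varepsilon g)-\mathcal R(\theta,S_{b,I})\le\Big(C_K\varepsilon^2-\frac{c_1}{C_1}\varepsilon\Big)\mathbb E[\Omega(Y,t)].$$
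The expectation is finite and positive. The difference is thus negative at every $\theta$ when $\varepsilon<c_1/(C_1C_K)$.

For general $T$, transform the data by $T^{-1/2}$. The inner product of $S_{b,T}-\Sigma$ with the correction becomes the one above, for the transformed data and parameter. The squared norm of the correction is at most $\|T^{-1}\|_{\rm op}^2\|g\|^2$. The same argument applies. ∎

### A.8. Proof of Theorem 3

Let $v$ be a unit vector, $w=v^\top Wv$ and $\sigma=v^\top\Sigma v$. Put $a'=a/N$ and $\tau=v^\top Bv$. The entry of $aS+B$ along $vv^\top$ is $a'w+\tau$. Improving this estimator of $\sigma$, and leaving the other entries in an orthonormal basis containing $v$ unchanged, improves the matrix estimator.

- If $a<0$, or $\tau<0$ for some $v$, then $a'w+\tau$ is negative with positive probability. Its positive part is better.
- If $\tau=0$ for some $v$, then $w/(N+2)$ is better than $a'w$ unless they coincide. In that case Stein's estimator $\min\{w/(N+2),\ (w+\|Y^\top v\|^2)/(N+k+2)\}$ is better [5].
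- If $B\succ0$ and $a'>1/(N+2)$, the risk of the entry is $\mathbb E[(a'w-\sigma)^2]+2\tau\sigma(a'N-1)+\tau^2$. It decreases when $a'$ is replaced by $1/(N+2)$.

There remains $B\succ0$ with $0\le a'\le1/(N+2)$. If $a=0$, apply Theorem 1 to the point mass at $B$. Otherwise $aS+B=S_{b,T}$, with $b=1/a'-N\ge2$ and $T=B/a'$. By Theorems 1 and 2, it is admissible if and only if $b\ge d+2$. ∎

### A.9. Proof of Lemma 6

View estimators as elements of $L^2(\mathbb P_{\theta_0})$. Each $\mathcal R(\theta,\cdot)$ is convex, and lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous. The sublevel sets of $\mathcal R(\theta_0,\cdot)$ are weakly compact.

For a finite set $\Theta\ni\theta_0$, let $\mathcal U_\Theta\subset\mathbb R^\Theta$ consist of the vectors lying coordinatewise above some risk vector. This set is convex, and closed by weak compactness. Put $x_\theta=\mathcal R(\theta,\hat\Sigma)-\varepsilon\mathbf 1_{\theta=\theta_0}$.

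If $x\in\mathcal U_\Theta$ for every $\Theta$, the finite intersection property yields an estimator that dominates $\hat\Sigma$. So $x\notin\mathcal U_\Theta$ for some $\Theta$. Strict separation gives nonnegative weights $G$ on $\Theta$ with $0\le\Delta(G)<\varepsilon G(\{\theta_0\})$. Normalize $G$. ∎

### A.10. Proof of Theorem 4

Suppose that $\hat\Sigma$ is admissible. Its risk is then finite at some $\Sigma_1$, since otherwise $S$ dominates it. For $\Sigma$ in a compact set, $\varphi_\Sigma\le C\varphi_{c\Sigma_1}$ with $c,C$ large. By scale equivariance, the risk is locally bounded.

Let $\theta_0=(0,I)$. Lemma 6 gives compactly supported measures $G_j$ with $G_j(\{\theta_0\})=1$ and $\Delta(G_j)\to0$. If $N<p$, average $G_j$ over the maps $(M,\Sigma)\mapsto(OM,O\Sigma O^\top)$. This does not increase $\Delta$, which is convex and rotation-invariant.

Put $H(z)=zz^\top$ if $N\ge p$, and $H(z)=z^\top z$ otherwise. Let $\mathcal Z=\{z:H(z)\succ0\}$, and fix $z_0$ with $H(z_0)=I$. Fix $\eta\in(0,1)$ and put $\nu=pN+4+\eta$. We will show that $\hat\Sigma$ determines $\eta$, which is absurd.

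*A.10.1. Choice of a scale*

For $L>0$, let
$$\omega_L(\theta)=\mathbb E_\theta\big[e^{-\|Y\|^2/(2L^2)}\big]=\det(I+\Sigma/L^2)^{-k/2}\exp\Big(-\tfrac12\operatorname{tr}M^\top(L^2I+\Sigma)^{-1}M\Big).$$
Put $f_{j,L}=\int\varphi_\Sigma\,\omega_L\,dG_j$ and $F_{j,L}=\int\Sigma\varphi_\Sigma\,\omega_L\,dG_j$. Cauchy–Schwarz in $y$, applied to (1), gives
$$\int\frac{\|F_{j,L}-\hat\Sigma f_{j,L}\|^2}{f_{j,L}}\,dz\le\Delta(G_j).\tag{7}$$

By compact support, $f_{j,L}(Rz_0)\le C_j\min(1,L^d)e^{-c_jR^2}$. Hence $L^{-\eta}R^\nu f_{j,L}(Rz_0)$ attains its maximum over $(0,\infty)^2$. From now on $(L,R)$ denotes a maximizer, which depends on $j$.

Let $\mathbb E^*$ be the expectation under the probability proportional to $\varphi_\Sigma(Rz_0)\,\omega_L\,dG_j$, and let $\lambda=\|\Sigma\|_{\rm op}$. The two first-order conditions give
$$\nu=R^2\,\mathbb E^*[\operatorname{tr}z_0^\top\Sigma^{-1}z_0]\ge R^2\,\mathbb E^*[1/\lambda],$$
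$$\eta=\mathbb E^*[L\,\partial_L\log\omega_L]\ge\mathbb E^*\Big[\frac\lambda{L^2+\lambda}\Big]\ge1-L^2\,\mathbb E^*[1/\lambda].$$
Thus $(L/R)^2\ge(1-\eta)/\nu$. The maximum is at least $\omega_1(\theta_0)\varphi_I(z_0)$, by comparison with the point $(1,1)$. It follows that
$$R^{pN+4}f_{j,L}(Rz_0)\ge c>0,\tag{8}$$
with $c$ independent of $j$.

*A.10.2. Passage to the limit*

Define
$$f_j(z)=\frac{f_{j,L}(Rz)}{f_{j,L}(Rz_0)},\qquad F_j(z)=\frac{F_{j,L}(Rz)}{R^2f_{j,L}(Rz_0)}.$$
These have the form $\int\varphi_\Sigma\,d\Pi_j$ and $\int\Sigma\varphi_\Sigma\,d\Pi_j$ for a compactly supported measure $\Pi_j$. Maximality, scale equivariance, (7) and (8) give
$$f_j(z_0)=1,\qquad f_j(sz_0)\le s^{-\nu}\quad(s>0),\qquad\int\frac{\|F_j-\hat\Sigma f_j\|^2}{f_j}\,dz\le\frac{\Delta(G_j)}c\to0.\tag{9}$$

We have $f_j(z)=\ell_j(H(z))$, where $\ell_j$ is the Laplace transform of a measure on positive definite matrices. This is immediate if $N\ge p$. If $N<p$, rotation invariance lets us replace $z$ by the matrix with top block $H(z)^{1/2}$ and zeros below.

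Monotonicity and (9) give $\ell_j(H)\le\lambda_{\min}(H)^{-\nu/2}$. Also $|\ell_j(H+iH')|\le\ell_j(H)$ for symmetric $H'$. By Montel's theorem, a subsequence converges locally uniformly on $\{H\succ0\}$, with all derivatives, to a smooth function $\ell$ with $\ell(I)=1$.

Every $H\succ0$ is an endpoint of a segment in this cone that has $I$ in its interior. Log-convexity therefore shows that $\ell(H)>0$. Put $f=\ell\circ H$. By (9), $F_j\to\hat\Sigma f$ in $L^1_{\rm loc}(\mathcal Z)$, and almost everywhere along a further subsequence.

Let $\nabla_i$ and $\operatorname{div}_i$ act on the $i$-th column $z_i$. From $\Sigma\nabla_i\varphi_\Sigma=-z_i\varphi_\Sigma$ we get $\operatorname{div}_iF_j=-z_if_j$. In the limit, as distributions on $\mathcal Z$,
$$\operatorname{div}_i(\hat\Sigma f)=-z_if,\qquad1\le i\le N.\tag{10}$$

Let $u=zx$ with $x$ a unit vector. Then $\|u\|^4\le(u^\top\Sigma u)\operatorname{tr}(z^\top\Sigma^{-1}z)$. Taking square roots, integrating and using Cauchy–Schwarz gives
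$$\|u\|^4f_j^2\le(u^\top F_ju)\,\big(-\langle z,\nabla f_j\rangle\big).$$
In the limit this shows that, for almost every $z$, the matrix $\hat\Sigma(z)$ is injective on the column space of $z$.

*A.10.3. Uniqueness and contradiction*

Let $f$ and $hf$ be two positive solutions of (10), both smooth functions of $H(z)$. The product rule gives $\hat\Sigma\nabla_ih=0$ almost everywhere. The vector $\nabla_ih$ lies in the column space of $z$: this space is $\mathbb R^p$ if $N\ge p$, and $h$ is a function of $z^\top z$ otherwise. Hence $\nabla h=0$ on $\mathcal Z$, and $h$ is constant on the ray through $z_0$.

By scale equivariance, $z\mapsto f(rz)$ also solves (10) for each $r>0$. So $f(rsz_0)=f(rz_0)f(sz_0)$, and $s\mapsto f(sz_0)$ is a power of $s$. The bound in (9) holds for all $s>0$, which forces
$$f(sz_0)=s^{-(pN+4+\eta)}.$$
Two values of $\eta$ thus give two solutions of (10) whose ratio is not constant on the ray. This contradiction proves the theorem. ∎

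### A.11. Proof of Corollary 1

With $N=n-1$, the coefficient of $S$ in $\Sigma^*$ is
$$a=\frac{N\alpha^2}{(N+1)\alpha^2+(p+1)\mu^2},$$
and the coefficient of $I$ is positive. The inequality $a\le N/(N+p+2)$ is equivalent to $\alpha^2\le\mu^2$, so Theorem 3 gives the first claim.

With known mean, take $N=n$. If $\alpha=0$, the rule is the Bayes rule for the point mass at $\Sigma_0$. Otherwise it is $S_{b,T}$ with $b=1+(p+1)\mu^2/\alpha^2$, and $b>2$ because $\alpha^2\le(p-1)\mu^2$. The inverse Wishart prior of A.1 then has a finite second moment. In both cases the rule is a unique Bayes rule with finite Bayes risk, hence admissible. ∎

## References

[1] O. Ledoit, M. Wolf, A well-conditioned estimator for large-dimensional covariance matrices, J. Multivariate Anal. 88 (2004).

[2] Y. Chen, A. Wiesel, Y. C. Eldar, A. O. Hero, Shrinkage algorithms for MMSE covariance estimation, IEEE Trans. Signal Process. 58 (2010).

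[3] O. Ledoit, M. Wolf, Analytical nonlinear shrinkage of large-dimensional covariance matrices, Ann. Statist. 48 (2020).

[4] B. Oriol, A. Miot, Ledoit-Wolf linear shrinkage with unknown mean, arXiv (2023).

[5] C. Stein, Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean, Ann. Inst. Statist. Math. 16 (1964).

[6] L. D. Brown, Inadmissibility of the usual estimators of scale parameters in problems with unknown location and scale parameters, Ann. Math. Statist. 39 (1968).

[7] J. F. Brewster, J. V. Zidek, Improving on equivariant estimators, Ann. Statist. 2 (1974).

[8] B. K. Sinha, M. Ghosh, Inadmissibility of the best equivariant estimators of the variance-covariance matrix, the precision matrix, and the generalized variance under entropy loss, Statist. Decisions 5 (1987).

[9] F. Perron, Equivariant estimators of the covariance matrix, Canad. J. Statist. 18 (1990).

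[10] T. Kubokawa, M. S. Srivastava, Estimating the covariance matrix: a new approach, J. Multivariate Anal. 86 (2003).

[11] S. Karlin, Admissibility for estimation with quadratic loss, Ann. Math. Statist. 29 (1958).

[12] A. Cohen, All admissible linear estimates of the mean vector, Ann. Math. Statist. 37 (1966).

[13] A. L. Rukhin, Quadratic estimators of quadratic functions of normal parameters, J. Statist. Plann. Inference 15 (1987).

[14] L. D. Brown, A heuristic method for determining admissibility of estimators, with applications, Ann. Statist. 7 (1979).

[15] Y. Maruyama, W. E. Strawderman, On admissible estimation of a mean vector when the scale is unknown, arXiv:2102.12079.

[16] L. R. Haff, Empirical Bayes estimation of the multivariate normal covariance matrix, Ann. Statist. 8 (1980).

[17] C. R. Blyth, On minimax statistical decision procedures and their admissibility, Ann. Math. Statist. 22 (1951).

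[18] M. L. Eaton, A statistical diptych: admissible inferences, recurrence of symmetric Markov chains, Ann. Statist. 20 (1992).

[19] E. L. Lehmann, C. Stein, Most powerful tests of composite hypotheses I: normal distributions, Ann. Math. Statist. 19 (1948).

[20] J. Kiefer, R. Schwartz, Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems, Ann. Math. Statist. 36 (1965).

[21] C. Stein, A necessary and sufficient condition for admissibility, Ann. Math. Statist. 26 (1955).

[22] E. M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.
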